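# Dimensionality Reduction and Convex Relaxation for Point Feature SLAM Problems with Non-Spherical Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the noise covariance matrices are spherical, 2D point feature based Simultaneous Localization and Mapping (SLAM) reduces to a problem in the robot orientations with a simple pairwise objective (Wang, Huang, Khosoussi, Frese, Dissanayake & Liu 2015). This paper extends the result to every positive definite covariance matrix, in 2D and 3D. We prove that, wherever no angular residual equals $\pi$, the reduced objective is a convex function of the Gram matrix of the orientations. This gives a convex relaxation whose matrix variable has a size independent of the number of features, and a global optimality certificate in closed form. The relaxation is proved to recover the unique maximum likelihood estimate when a spectral gap of the data is positive, the total noise is below an explicit bound, and the angular errors are at most 1.4 rad. A family of examples shows that the bound is optimal in the worst case up to an absolute constant, including its dependence on the anisotropy. For independent scans that all see the same non-degenerate set of features, a bound on the noise in each scan is enough, whatever the number of scans.

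*Key words:* Multiple-step SLAM; dimensionality reduction; non-spherical covariance; convex relaxation.

## 1 Introduction

Under Gaussian noise, point feature SLAM is a non-linear least squares (NLLS) problem in $m$ robot poses and $n$ features. Wang et al. (2015, Theorem 2) proved that, in 2D and with spherical covariance matrices, the positions can be eliminated so as to leave

$$c_0-2\sum_{i<j}b_{ij}\cos(\phi_j-\phi_i-\phi_{ij0})$$

plus the angular odometry terms. They remarked that other covariances give a much more complicated function, and they left the non-spherical and 3D cases open. These cases arise in practice, since stereo cameras are far less accurate in depth than in bearing.

Elimination of the positions is possible for any covariance by variable projection (Golub & Pereyra 2003, Khosoussi, Huang & Dissanayake 2016). What makes the spherical formula useful is that it is *linear* in the relative orientations. This property underlies the semidefinite relaxations for registration (Chaudhury, Khoo & Singer 2015), pose graphs (Carlone, Calafiore, Tommolillo & Dellaert 2016, Rosen, Carlone, Bandeira & Leonard 2019) and feature based SLAM (Holmes & Barfoot 2023). Explicit noise bounds for such relaxations are given by Ling (2021) and by Ding, Chen, Cao & Yang (2026). These works use spherical noise and, where rotations are measured, the chordal distance.

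For non-spherical noise, the closest work is Holmes, Dümbgen & Barfoot (2024). They observe that the SLAM objective becomes quartic, so that the spherical relaxation does not carry over. Their replacement has a new vector variable for every observation and needs redundant constraints, and its tightness for SLAM is demonstrated numerically. Redundant constraints also make certificates expensive to find (Holmes, Goudar & Barfoot 2026). Anisotropic rotation noise has been treated through the Cayley map (Barfoot, Holmes & Dümbgen 2023) and through weighted chordal costs (Olsson, Lochman, Malmport & Zach 2025). We know of no earlier orientation-only convex relaxation, or explicit noise bound for exactness, for SLAM with general covariances.

In this paper we show that (i) for arbitrary covariances, linearity in the relative orientations is replaced by *convexity*, provided no angular residual equals $\pi$; (ii) the resulting relaxation has a closed-form certificate, which is a sufficient test of global optimality; and (iii) the relaxation is exact under an explicit noise bound that is worst-case optimal up to a constant. The noise may be correlated between measurements, and between translation and rotation. The wrapped angle is kept, with no chordal approximation.

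The idea is to write the objective as an upper envelope of spherical objectives with shifted measurements. The identity used is an instance of Fenchel conjugation. Splitting off a diagonal part of a quadratic form is familiar from perspective relaxations (Frangioni & Gentile 2007), and Kiers (1997) uses shifted data to bound weighted least squares from above in a local method. The plan of building a certificate at a stationary point and controlling it by a spectral gap follows Bandeira, Boumal & Singer (2017) and Rosen et al. (2019).

Section 2 states the problem and Section 3 derives the envelope. Section 4 proves the convex reduction. Section 5 gives the certificate and the noise bound. Section 6 analyses two examples, and Section 7 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_{op}$ is the operator norm. For a vector, $\|r\|_C^2=r^TCr$. For matrices, $\langle B,B'\rangle_Q=\mathrm{tr}(BQB'^T)$ and $\|B\|_Q^2=\langle B,B\rangle_Q$. For a family $V=(V_0,\dots,V_m)$, $\|V\|^2=\sum_i\|V_i\|^2$. The skew-symmetric matrix of a rotation vector $\theta$ (a scalar in 2D) is $[\theta]$, so $\langle[a],[b]\rangle=2a^Tb$ and $\|[a]\|_{op}=|a|$.

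## 2 Problem Formulation

Let $d\in\{2,3\}$ and $m\ge1$. The vertices of the SLAM graph are the poses $0,\dots,m$ and the $n$ features. Vertex $v$ has position $x_v\in\mathbb R^d$, and pose $i$ has orientation $R_i\in SO(d)$. We fix $x_0=0$, $R_0=I$ and denote the state by $X=(x,R)$.

A *position edge* $e=(i,v)\in E_p$ carries a measurement $z_e$ of vertex $v$ in the frame of pose $i=i(e)$. It is an observation or the translation part of an odometry. We assume that these edges connect the graph. An *orientation edge* $g=(i,j)\in E_o$, $i\ne j$, carries a measured relative rotation $O_g$. The set $E_o$ may be empty. The residuals are

$$r_e=R_i^T(x_v-x_i)-z_e,\qquad r_g=\theta_g,\quad\text{where }\exp[\theta_g]=O_g^TR_i^TR_j,\ \ |\theta_g|\le\pi. \tag{1}$$

In 2D, $\theta_g$ is the wrapped angular residual. When $|\theta_g|=\pi$, its sign is fixed by any rule. We call $R$ *regular* if $|\theta_g|<\pi$ for every $g$.

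Stack the residuals in $r(X)$, and let $P\succ0$ be their joint covariance matrix. The SLAM problem is to minimize

$$F(X)=\|r(X)\|^2_{P^{-1}}. \tag{2}$$

The function $F$ is unchanged by a common rigid motion of all poses and features. Hence a stationary point is also stationary with respect to pose 0.

Let $A$ be the reduced incidence matrix of the position edges. Regarding $x$ as a matrix with columns $x_v$, $v\neq0$, the columns of $xA$ are the vectors $x_v-x_i$. Since $A$ has full row rank, $F$ is a strictly convex quadratic in $x$. The *reduced objective* is $f_0(R)=\min_xF(x,R)$.

## 3 Alternative Formulation for Arbitrary Covariance Matrices

### 3.1 An envelope of spherical problems

Choose positive weights $c_e,c_g$ and a number $\kappa\ge1$ such that $C=\mathrm{diag}(c_eI,\,c_gI)$ satisfies

$$C\preceq P^{-1}\preceq\kappa C. \tag{3}$$

Such a choice always exists. If the edges have independent noises, the weight of an edge can be the reciprocal of the largest eigenvalue of its covariance, and $\kappa$ is then the largest condition number. In the spherical case we take $C=P^{-1}$ and $\kappa=1$. Define $D=C^{-1}-P\succeq0$.

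**Lemma 1.** *For all vectors $r$ and $y$,*

$$\|r+Dy\|_C^2-y^TDy=\|r\|_{P^{-1}}^2-\|r-Py\|^2_{P^{-1}-C}. \tag{4}$$

**Proof.** We have $DC=I-PC$ and $D-DCD=P-PCP$. Hence both sides equal $r^TCr+2y^T(I-PC)r-y^T(P-PCP)y$. □

Thus $F$ is the maximum over $y$ of the left side of (4), attained at $y=P^{-1}r$. For fixed $y$ and $s=Dy$, the term $\|r+s\|_C^2$ is a spherical objective with measurements $z_e-s_e$ and angular residuals $\theta_g+s_g$.

### 3.2 The Gram matrix of the orientations

Let $C_p=\mathrm{diag}(c_e)$ and

$$Q=C_p-C_pA^T(AC_pA^T)^{-1}AC_p. \tag{5}$$

Then $0\preceq Q\preceq C_p$ and $AQ=0$. For a family $Y=(Y_0,\dots,Y_m)$ of matrices with $d$ columns, let $Y\circ z$ be the matrix with columns $Y_{i(e)}z_e$. Linear least squares gives, as in Wang et al. (2015),

$$\min_x\sum_ec_e|R_i^T(x_v-x_i)-z_e|^2=\|R\circ z\|_Q^2. \tag{6}$$

Let $\mathcal A$ be the linear span of $SO(d)$. It consists of the $2\times2$ matrices that commute with rotations if $d=2$, and of all $3\times 3$ matrices if $d=3$. Define the compact convex set

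$$\mathcal G=\{G=(G_{ij})_{i,j=0}^m:\ G\succeq0,\ G_{ii}=I,\ G_{ij}\in\mathcal A\}.$$

It contains the Gram matrix $G(R)=(R_i^TR_j)$ of every $R$. Each $G\in\mathcal G$ can be written as $G_{ij}=Y_i^TY_j$, where $Y_i$ is a column of blocks from $\mathcal A$. Indeed, we may take the block columns of $G^{1/2}$, which is a polynomial in $G$.

Let $K(G)$ be the matrix with blocks $Q_{ee'}G_{i(e)i(e')}$. It is linear in $G$, and for the stacked vector $z$,

$$z^TK(G)z=\|Y\circ z\|_Q^2,\qquad\text{so that}\qquad0\preceq K(G)\preceq C_p\otimes I. \tag{7}$$

For the angular terms, define

$$\psi(M,s)=\inf\Big\{\sum_k\alpha_k|\theta_k+s|^2:\ \sum_k\alpha_k\exp[\theta_k]=M,\ |\theta_k|\le\pi\Big\}, \tag{8}$$

where the infimum is over finite convex combinations and $\inf\emptyset=+\infty$. This function is convex in $M$.

All rotations lie on one sphere, so none is a convex combination of other rotations. Hence $\psi(\exp[\theta],s)\le|\theta+s|^2$ for $|\theta|\le\pi$, with equality if $|\theta|<\pi$ or $s=0$. Moreover, any affine function of $\exp[\theta]$ that bounds $|\theta+s|^2$ from below for all $|\theta|\le\pi$ also bounds $\psi(\cdot,s)$ from below.

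## 4 The Reduced Objective is a Convex Function of the Relative Orientations

Write $s=Dy$, and let $s_p$ be the part of $s$ belonging to the position edges. For $G\in\mathcal G$ define

$$\bar f(G)=\sup_y\Big\{(z-s_p)^TK(G)(z-s_p)+\sum_{g=(i,j)}c_g\,\psi(O_g^TG_{ij},s_g)-y^TDy\Big\}. \tag{9}$$

The main result on dimensionality reduction is the following.

**Theorem 1.** *Let $d\in\{2,3\}$ and let $P\succ0$ be arbitrary. Then $\bar f:\mathcal G\to[0,+\infty]$ is convex, and $\bar f(G(R))\le f_0(R)$ for every $R$. For every regular $R$,*

$$f_0(R)=\bar f(G(R)).$$

*Furthermore, suppose that each angular residual has covariance $c_g^{-1}I$ and is uncorrelated with all other residuals. Then equality holds for every $R$, and*

$$\bar f(G)=z^TK(G)\big(I-D_pK(G)\big)^{-1}z+\sum_gc_g\,\psi(O_g^TG_{ij},0), \tag{10}$$

*where $D_p$ is the position block of $D$. In 2D, $\psi(O_g^TG_{ij},0)=\arccos^2\big(\tfrac12\mathrm{tr}(O_g^TG_{ij})\big)$.*

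**Proof.** For fixed $y$, the expression in braces in (9) is convex in $G$, and it is non-negative for $y=0$. Hence $\bar f$ is convex and non-negative.

Fix $R$. By (6), (7) and the properties of $\psi$, the expression in braces at $G(R)$ is at most

$$\min_x\|r(x,R)+Dy\|_C^2-y^TDy,$$

with equality if $R$ is regular or all $s_g$ vanish. By Lemma 1, this minimum is at most $f_0(R)$.

Now let $\hat x$ minimize $F(\cdot,R)$, and take $y=P^{-1}r(\hat x,R)$. The last term of (4) vanishes at $\hat x$ together with its gradient in $x$. Hence $\hat x$ is stationary for the left side of (4), which is a convex quadratic in $x$. Its minimum is therefore $F(\hat x,R)=f_0(R)$. This proves the first part.

In the second part $D=\mathrm{diag}(D_p,0)$, so all $s_g$ vanish and equality holds for every $R$. Write $K=K(G)$. It remains to maximize

$$(z-D_py)^TK(z-D_py)-y^TD_py.$$

Since $0\preceq D_p\prec(C_p\otimes I)^{-1}$, (7) gives $D_p^{1/2}KD_p^{1/2}\prec I$. Thus the function is concave and $I-D_pK$ is invertible. Put $z'=(I-D_pK)^{-1}z$. At $y=-Kz'$ we have $z-D_py=z'$, and the gradient vanishes. The maximum is $z'^TK(I-D_pK)z'=z^TKz'$, which gives (10).

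Finally, let $d=2$, $M=O_g^TG_{ij}$ and $a=\frac12\mathrm{tr}M$. Since $M\in\mathcal A$ and $\|M\|_{op}\le1$, $M$ is a convex combination of $\exp[\pm\arccos a]$. Hence $\psi(M,0)\le\arccos^2a$. The derivative of $\arccos^2$ at $\cos\theta$ is $-2\theta/\sin\theta$, which increases with $\cos\theta$. So $\arccos^2$ is convex, and Jensen's inequality gives the reverse bound. □

**Remark 1.** For spherical covariances in 2D, $D=0$. The first term of (10) is then a constant plus a linear combination of $\cos(\phi_j-\phi_i)$ and $\sin(\phi_j-\phi_i)$, and the second consists of the squared wrapped residuals. This is Theorem 2 of Wang et al. (2015).

**Remark 2.** By the maximization in the proof, the first term of (10) is at most $t$ if and only if

$$\begin{bmatrix}t-z^TK(G)z&z^TK(G)D_p^{1/2}\\D_p^{1/2}K(G)z&I-D_p^{1/2}K(G)D_p^{1/2}\end{bmatrix}\succeq0. \tag{11}$$

This inequality is linear in $(t,G)$. Without orientation edges, minimizing $\bar f$ is therefore a semidefinite program for every $P$. The order of $G$ is $d(m+1)$, although the order of (11) grows with the number of measurements.

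## 5 $m$-Step SLAM is Equivalent to a Convex Problem when the Noise is Small

Theorem 1 leads to the convex problem

$$\min_{G\in\mathcal G}\bar f(G). \tag{12}$$

**Definition 1.** *Problem (12) is called exact if $F$ has a unique global minimizer $X^*=(x^*,R^*)$, and $G(R^*)$ is the unique minimizer of (12), with value $F(X^*)$.*

### 5.1 A certificate of global optimality

We first bound the angular terms. Let $J(\theta)$ be the right Jacobian, so that the derivative of $\exp[\theta]$ in direction $\delta$ is $\exp[\theta]\,[J(\theta)\delta]$. In 2D, $J=1$. In 3D its singular values are $1$ and, twice, $2\sin(|\theta|/2)/|\theta|$ (Barfoot 2024). Hence $\|J^{-1}\|_{op}\le\pi/2$ for $|\theta|\le\pi$, and $\|J^{-1}\|_{op}\le1.12$ for $|\theta|\le\pi/2$.

**Lemma 2.** *Let $|\theta^*|\le\pi/2$ and $|\theta|\le\pi$, and put $\delta=\theta-\theta^*$, $M=\exp[\theta]$, $M^*=\exp[\theta^*]$. Given $y$ and $c>0$, let*

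$$b=J(\theta^*)^{-T}y,\qquad\beta=\min\{\tfrac12(c-|b|),\ 6(c-|b|)\}.$$

*Then*

$$2y^T\delta+c|\delta|^2\ \ge\ \langle[b],M^{*T}M\rangle+\beta\big(2d-2\,\mathrm{tr}(M^{*T}M)\big). \tag{13}$$

**Proof.** By Duhamel's formula and orthogonality of the exponentials, the first two derivatives of $t\mapsto\exp[\theta^*+t\delta]$ have norms at most $\sqrt2|\delta|$ and $\sqrt2|\delta|^2$. Therefore $\|M-M^*\|^2\le2|\delta|^2$, and

$$M^{*T}M=I+[J(\theta^*)\delta]+N,\qquad\|N\|\le|\delta|^2/\sqrt2.$$

It follows that $\langle[b],M^{*T}M\rangle\le2y^T\delta+|b||\delta|^2$. So the left side of (13) is at least $\langle[b],M^{*T}M\rangle+(c-|b|)|\delta|^2$. Since $\|M-M^*\|^2=2d-2\,\mathrm{tr}(M^{*T}M)$, it remains to prove $|\delta|^2\le6\|M-M^*\|^2$.

Let $\alpha$ be the angle between $M$ and $M^*$, so that $\|M-M^*\|=2\sqrt2\sin(\alpha/2)$. If $\alpha\ge\pi/2$, then $\|M-M^*\|\ge2$ and $|\delta|\le3\pi/2$, which suffices. Otherwise the shortest path from $M^*$ to $M$ stays at an angle below $\pi$ from $I$. The bound on $J^{-1}$ gives $|\delta|\le\pi\alpha/2$, while $\|M-M^*\|\ge4\alpha/\pi$. □

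Now let $X^*$ be a stationary point of $F$ with $|\theta_g^*|\le\pi/2$ for all $g$, and let $y=P^{-1}r(X^*)$. Define

$$\ell_e=x_v^*-x_i^*,\qquad\eta_e=R_i^*y_e,\qquad\nu_e=\eta_e/c_e,\qquad H_i=\sum_{e:\,i(e)=i}\ell_e\eta_e^T.$$

We also write $\ell,\eta,\nu$ for the matrices with these columns. For $g=(i,j)$, take $b_g,\beta_g$ from Lemma 2 applied to $\theta_g^*,y_g,c_g$, and put $\Gamma_g=R_j^*[b_g]R_j^{*T}$. The certificate is the quadratic form

$$\begin{aligned}S(V)={}&\|V\circ\ell\|_Q^2-2\langle V\circ\ell,V\circ\nu\rangle_Q-\|V\circ\nu\|_{C_p-Q}^2+\sum_i\mathrm{tr}(V_iH_iV_i^T)\\&+\sum_{g=(i,j)}\Big(\langle V_i\Gamma_g,V_j\rangle+\beta_g\|V_i-V_j\|^2\Big)\end{aligned} \tag{14}$$

on the space $\mathcal V=\{V\in\mathcal A^{m+1}:\sum_iV_i=0\}$.

**Theorem 2.** *Let $X^*$ be a stationary point of $F$ whose angular residuals are at most $\pi/2$. If $S$ is positive definite on $\mathcal V$, then $X^*$ is the global minimizer of $F$ and (12) is exact.*

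**Proof.** *Step 1: stationarity.* Variation of the positions gives $A\eta^T=0$. Together with $\ell=x^*A$ and (5), this yields

$$\ell Q=0,\qquad\nu Q=\eta=\nu C_p,\qquad\sum_iH_i=\ell\eta^T=0. \tag{15}$$

Next vary $R_i$ as $\exp(t\Omega_i)R_i^*$, with $\Omega_i$ skew-symmetric. At $t=0$ we have $y_e^T\dot r_e=\langle\Omega_i,\ell_e\eta_e^T\rangle$. Also $[J(\theta_g^*)\dot\theta_g]=R_j^{*T}(\Omega_j-\Omega_i)R_j^*$, so $y_g^T\dot\theta_g=\frac12\langle\Gamma_g,\Omega_j-\Omega_i\rangle$. The sum of all these terms vanishes. Hence each matrix

$$T_i=H_i+\tfrac12\sum_{g\text{ entering }i}\Gamma_g-\tfrac12\sum_{g\text{ leaving }i}\Gamma_g$$

is symmetric. By (15), $\sum_iT_i=0$.

*Step 2: a lower bound on $\bar f$.* Let $G\in\mathcal G$, factor it as $G_{ij}=Y_i^TY_j$, and put $U_i=Y_iR_i^{*T}$. Then $U_i^TU_i=I$. We use the present $y$ in (9).

For $s=Dy$ we have $r(X^*)+s=C^{-1}y$. Therefore $Y_i(z_e-s_e)=U_i(\ell_e-\nu_e)$. Similarly, with $\delta=\theta-\theta_g^*$,

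$$c_g|\theta+s_g|^2=|y_g|^2/c_g+2y_g^T\delta+c_g|\delta|^2.$$

The right side of (13) is affine in $M$, so the bound extends to $\psi$. For $M=O_g^TG_{ij}$ we have $M^{*T}M=R_j^{*T}U_i^TU_jR_j^*$. Thus

$$c_g\psi(O_g^TG_{ij},s_g)\ge|y_g|^2/c_g+\langle U_i\Gamma_g,U_j\rangle+\beta_g\|U_i-U_j\|^2.$$

Since $y^TDy=\|y\|_{C^{-1}}^2-F(X^*)$, we obtain

$$\bar f(G)-F(X^*)\ge\|U\circ\ell-U\circ\nu\|_Q^2-\sum_e\frac{|y_e|^2}{c_e}+\sum_g\Big(\langle U_i\Gamma_g,U_j\rangle+\beta_g\|U_i-U_j\|^2\Big). \tag{16}$$

*Step 3: expansion.* Let $\bar U$ be the mean of the $U_i$, and let $V_i=U_i-\bar U$. By (15) and the skew-symmetry of $\Gamma_g$,

$$\begin{aligned}\|U\circ\ell\|_Q^2&=\|V\circ\ell\|_Q^2,\\\langle U\circ\ell,U\circ\nu\rangle_Q&=\langle V\circ\ell,V\circ\nu\rangle_Q+\textstyle\sum_i\langle V_iH_i,\bar U\rangle,\\\|U\circ\nu\|_Q^2&=\textstyle\sum_e|y_e|^2/c_e-\|V\circ\nu\|^2_{C_p-Q},\\\langle U_i\Gamma_g,U_j\rangle&=\langle V_i\Gamma_g,V_j\rangle+\langle(V_i-V_j)\Gamma_g,\bar U\rangle.\end{aligned}$$

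The terms of (16) containing $\bar U$ add up to $-2\sum_i\langle V_iT_i,\bar U\rangle$. From $U_i^TU_i=I$ we have

$$V_i^T\bar U+\bar U^TV_i=I-\bar U^T\bar U-V_i^TV_i.$$

The $T_i$ are symmetric and sum to zero, so

$$-2\sum_i\langle V_iT_i,\bar U\rangle=\sum_i\mathrm{tr}(V_iT_iV_i^T)=\sum_i\mathrm{tr}(V_iH_iV_i^T).$$

Hence the right side of (16) equals expression (14) evaluated at $V$. This is a sum over the block rows of $V$, and each block row lies in $\mathcal V$. Therefore $\bar f(G)>F(X^*)$ unless $V=0$, and $V=0$ implies $G=G(R^*)$.

Stationarity in $x$ and Theorem 1 give $\bar f(G(R^*))=F(X^*)$. For any state, $F(X)\ge\bar f(G(R))\ge F(X^*)$. Equality forces $R=R^*$, because $R_0=I$, and then $x=x^*$ by strict convexity. □

**Remark 3.** In 2D, $S$ is a Hermitian form in $m$ complex variables. In 3D it acts on each of the three rows of $V$ by the same symmetric matrix of order $3m$. So the test is one eigenvalue computation whose size does not depend on $n$. Without orientation edges, (16) is the objective of the *spherical* relaxation with the shifted data $z-DP^{-1}r(X^*)$, up to a constant.

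### 5.2 An explicit noise bound

For any state $X$, with $\ell=xA$, define on $\mathcal A^{m+1}$ the form

$$q_X(V)=\|V\circ\ell\|_Q^2+\tfrac12\sum_gc_g\|V_i-V_j\|^2.$$

It vanishes on constant families. Let $\lambda_X$ be its smallest eigenvalue on $\mathcal V$, and let $\Delta_X$ be its largest eigenvalue.

**Lemma 3.** *In the setting of Section 5.1, suppose that $\lambda_*=\lambda_{X^*}>0$. Let*

$$\mu^2=\max_i\Big(\sum_{e:\,i(e)=i}\frac{|y_e|^2}{c_e}+\sum_{g\ni i}\frac{|y_g|^2}{c_g}\Big),$$

*and let $\gamma$ satisfy $|\mathrm{tr}(WH_iW^T)|\le\gamma\|W\|^2$ for all $i$ and all $W\in\mathcal A$. Put $\omega=17$, or $\omega=2$ if $E_o$ is empty. Then $S$ is positive definite on $\mathcal V$ if*

$$\frac{\omega\mu}{\sqrt{\lambda_*}}+\frac{\mu^2+\gamma}{\lambda_*}<1. \tag{17}$$

**Proof.** Let $V\in\mathcal V$, $a^2=q_{X^*}(V)$ and $v=\|V\|$, so that $v\le a/\sqrt{\lambda_*}$. We have $\|V\circ\nu\|_{C_p}\le\mu v$. The second, third and fourth terms of (14) are therefore at least $-2a\mu v$, $-\mu^2v^2$ and $-\gamma v^2$.

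Note that $\langle V_i\Gamma_g,V_j\rangle=\langle V_i\Gamma_g,V_j-V_i\rangle$ and $\beta_g\ge c_g/2-6|b_g|$. So the last sum in (14) is at least

$$\tfrac12\sum_gc_g\|V_i-V_j\|^2-\sum_g|b_g|\,\|V_i-V_j\|\,\big(7\|V_i\|+6\|V_j\|\big).$$

By the Cauchy–Schwarz inequality and $|b_g|\le1.12|y_g|$, the subtracted sum is at most $\sqrt2a\cdot1.12\sqrt{85}\,\mu v\le15a\mu v$. Altogether $S(V)\ge a^2-\omega a\mu v-(\mu^2+\gamma)v^2$, and the claim follows. □

The noise bound involves two numbers computed from the data. Define a linear map on $\mathcal A^{m+1}$ by

$$\mathcal T(Y)=\Big((Y\circ z)Q^{1/2},\ \big(\sqrt{c_g/2}\,(Y_j-Y_iO_g)\big)_{g}\Big).$$

The form $\|\mathcal T(Y)\|^2$ is the reduced spherical objective with chordal angular terms. Let $\lambda$ be its $(\dim\mathcal A+1)$-th smallest eigenvalue, and let $\Delta$ be its largest.

**Theorem 3.** *Let $d\in\{2,3\}$, let $P$ satisfy (3), and suppose that $\lambda>0$. If some state $X^\circ$, for example the true one, has $|\theta_g(X^\circ)|\le1.4$ for all $g$ and*

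$$\sqrt{F(X^\circ)}\ \le\ \frac1{20}\,\frac{\lambda}{\sqrt{\kappa\Delta}}, \tag{18}$$

*then (12) is exact. Moreover, the global minimizer of $F$ passes the test of Theorem 2.*

**Proof.** Let $\epsilon^2=F(X^\circ)$, so that $\epsilon\le\sqrt\lambda/20$. For a state $X$, let $\mathcal T_X$ be the map $\mathcal T$ with $z_e$ replaced by $R_i^T(x_v-x_i)$ and $O_g$ by $R_i^TR_j$. If $Y_i=V_iR_i$, then $\|\mathcal T_X(Y)\|^2=q_X(V)$. In particular $\mathcal T_X(R)=0$. Also

$$\|(\mathcal T-\mathcal T_X)Y\|^2\le\sum_ec_e|Y_ir_e|^2+\tfrac12\sum_gc_g\|Y_i(O_g-R_i^TR_j)\|^2. \tag{19}$$

The matrix $O_g-R_i^TR_j$ has operator norm at most $|\theta_g|$ and Frobenius norm at most $\sqrt2|\theta_g|$. By (3), the right side of (19) is at most $F(X)\|Y\|^2$. It is at most $F(X)$ when all $Y_i$ are rotations.

Let $F(X)\le\epsilon^2$. Weyl's inequality for singular values gives

$$\sqrt{\lambda_X}\ge\tfrac{19}{20}\sqrt\lambda,\qquad\sqrt{\Delta_X}\le\tfrac{21}{20}\sqrt\Delta. \tag{20}$$

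Furthermore,

$$\|\mathcal T_{X^\circ}R\|\le\|(\mathcal T_{X^\circ}-\mathcal T)R\|+\|(\mathcal T-\mathcal T_X)R\|\le2\epsilon.$$

Put $U_i=R_iR_i^{\circ T}$, with mean $\bar U$. Then $\sum_i\|U_i-\bar U\|^2\le4\epsilon^2/\lambda_{X^\circ}\le4/19^2$, and so

$$\|R_i^TR_j-R_i^{\circ T}R_j^\circ\|=\|U_i-U_j\|\le2\sqrt2/19.$$

The angle between these two rotations is at most $2\arcsin(1/19)<0.11$. Hence $|\theta_g(X)|\le1.51<\pi/2$ for all $g$.

The set $\{F\le\epsilon^2\}$ is bounded because the graph is connected. We have just shown that $F$ is smooth near its closure. So a global minimizer $X^*$ exists, is stationary, and has angular residuals below $\pi/2$.

It remains to check (17). From $C^{-1}\preceq\kappa P$ we get

$$\mu\le\|y\|_{C^{-1}}\le\sqrt{\kappa F(X^*)}\le\frac{\lambda}{20\sqrt\Delta}.$$

For $W\in\mathcal A$, let $V^{(i)}$ be the family equal to $W$ at pose $i$ and to zero elsewhere. Since $\eta=\nu Q$,

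$$|\mathrm{tr}(WH_iW^T)|=|\langle V^{(i)}\circ\ell,W\nu\rangle_Q|\le\sqrt{\Delta_{X^*}}\,\|y\|_{C^{-1}}\|W\|^2.$$

By (20), $\mu/\sqrt{\lambda_*}\le1/19$, and we may take $\gamma/\lambda_*\le21/361$. The left side of (17) is at most $17/19+22/361=345/361<1$. Lemma 3 and Theorem 2 complete the proof. □

**Remark 4.** If the true state has $\lambda_{X^\circ}>0$, then (19) shows that the hypotheses hold for all sufficiently small noise, whatever the anisotropy. The condition $\lambda_{X^\circ}>0$ holds whenever the orientation edges connect all poses, as odometry does.

It also holds if consecutive poses share two distinct features in 2D, or four affinely independent features in 3D. Indeed, $\|V\circ\ell\|_Q=0$ means that $V\circ\ell=\xi A$ for some $\xi$. This forces $(V_i-V_j)(x_k-x_l)=0$ for features $k,l$ seen from both $i$ and $j$, and hence $V_i=V_j$ for consecutive poses.

### 5.3 Numerical algorithm

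**Algorithm 1:**

– **Step 1.** Choose $C$ as in (3), and form $D$ and $Q$.

– **Step 2.** Find a minimizer $G$ of the convex problem (12).

– **Step 3.** If the blocks $G_{0i}$ are rotations, set $R_i=G_{0i}$.

– **Step 4.** Compute the positions by linear least squares with the original covariance $P$.

Under the hypotheses of Theorem 3, this returns the global minimizer of (2). Alternatively, Theorem 2 can be applied to a stationary point found by a local solver.

## 6 Examples

### 6.1 A two-step problem showing that the noise bound is sharp

**Theorem 4.** *For every $\kappa\ge1$ and $L\ge3$ there is a 2D two-step problem with one feature, satisfying (3) with $C=I$, such that:*

*(i) $\lambda>0$ and $\Delta/\lambda\ge L^2/6$;*

*(ii) a state $X^\circ$ has zero angular residuals and $\sqrt{F(X^\circ)}\le12\,\lambda/\sqrt{\kappa\Delta}$;*

*(iii) $F$ has at least two global minimizers.*

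**Proof.** Put $h=12/(\kappa L)$. Both odometry translations, and the observation of the feature from pose 2, equal $(L,0)^T$. The observation from pose 0 is $(3L-h,0)^T$. These four measurements have covariance $P_e=\mathrm{diag}(1/\kappa,1)$. Both odometry angles are zero and have variance 1. All measurements are independent.

Identify $Y_i\in\mathcal A$ with a complex number $u_i$, so that $\|Y\|^2=2\sum_i|u_i|^2$. The position graph is a cycle of length four, and

$$\|\mathcal T(Y)\|^2=\tfrac14\big|(h-2L)u_0+Lu_1+Lu_2\big|^2+|u_1-u_0|^2+|u_2-u_1|^2.$$

The last two terms form a path Laplacian with eigenvalues $0,1,3$, and the first term has rank one. Interlacing gives $1/2\le\lambda\le3/2$. Since $0<h\le2L$, we also have $L^2/4\le\Delta\le\frac34L^2+\frac32\le L^2$. This proves (i), and shows that $\lambda/\sqrt\Delta\ge1/(2L)$.

Minimizing over the residuals, subject to closure of the cycle, gives

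$$f_0(\phi_1,\phi_2)=w^T\Sigma^{-1}w+\mathrm{wrap}(\phi_1)^2+\mathrm{wrap}(\phi_2-\phi_1)^2, \tag{21}$$

where

$$w=\big((h-2L)I+LR_1+LR_2\big)(1,0)^T,\qquad\Sigma=\sum_eR_{i(e)}P_eR_{i(e)}^T\succeq\frac4\kappa I.$$

In particular $f_0(0,0)=\kappa h^2/4=36/(\kappa L^2)$. The corresponding state satisfies (ii).

At $(\phi_1,\phi_2)=(\alpha,-\alpha)$ we have $|w|=|h-2L(1-\cos\alpha)|$. Therefore

$$f_0(\alpha,-\alpha)\le\tfrac\kappa4|w|^2+5\alpha^2=f_0(0,0)-\alpha^2+O(\alpha^4),$$

so $(0,0)$ is not a minimizer.

The continuous function (21) is invariant under $(\phi_1,\phi_2)\mapsto(-\phi_1,-\phi_2)$. At the other three fixed points of this map, an angular residual equals $\pi$, so $f_0\ge\pi^2>4\ge f_0(0,0)$. Hence every global minimizer has a distinct mirror image, which proves (iii). □

Thus the constant $1/20$ in (18) cannot be replaced by $12$, for any $\kappa$, even when $\Delta/\lambda$ is arbitrarily large. What fails is the uniqueness of the estimate itself, so a stronger relaxation would not restore the conclusion of Theorem 3.

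### 6.2 Registration of arbitrarily many scans

Condition (18) bounds the total noise, which grows with the size of the problem. Lemma 3 only needs a bound at each pose, and for some graphs this gives more. The following is a non-spherical counterpart of the generalized Procrustes guarantee of Ling (2021).

Suppose that every pose observes every feature once, and that there are no other measurements. Let the noises at different poses be independent, so that $F=\sum_iF_i$ with one term for each pose. Take $C=cI$ in (3). For a state $X$ with feature centroid $\bar x$, put

$$\Sigma_X=c\sum_k(x_k-\bar x)(x_k-\bar x)^T,$$

where $k$ runs over the features.

**Theorem 5.** *In this setting, let the eigenvalues of $\Sigma_{X^\circ}$ lie in $[\lambda_0,\Delta_0]$, where $\lambda_0>0$. Then (12) is exact, for any $m$, if*

$$\epsilon_0:=\max_i\sqrt{F_i(X^\circ)}\le\frac{\lambda_0}{15\,\kappa\sqrt{\Delta_0}}. \tag{22}$$

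**Proof.** The function $F$ is smooth and coercive, so it has a global minimizer $X^*$. We have $\|r(X^*)-r(X^\circ)\|_C^2\le4(m+1)\epsilon_0^2$, and some pose contributes at most $4\epsilon_0^2$ to the left side. Matching the frames of this pose in the two states gives a rigid motion $\tau$ with

$$c\sum_k|x_k^*-\tau x_k^\circ|^2\le4\epsilon_0^2.$$

Given the features of $X^*$, each of its poses minimizes the corresponding $F_i$. For pose 0 this follows from invariance under rigid motions. Comparison with the image under $\tau$ of pose $i$ of $X^\circ$ yields

$$\sqrt{F_i(X^*)}\le\epsilon_0+2\sqrt\kappa\,\epsilon_0.$$

Consequently $\mu\le3\kappa\epsilon_0\le\lambda_0/(5\sqrt{\Delta_0})$.

By Weyl's inequality, the square roots of the eigenvalues of $\Sigma_{X^*}$ and $\Sigma_{X^\circ}$ differ by at most $2\epsilon_0\le\frac2{15}\sqrt{\lambda_0}$.

For this graph, $Q/c$ is the projection that removes the means over poses and over features. So $q_{X^*}(V)=\sum_i\mathrm{tr}(V_i\Sigma_{X^*}V_i^T)$ on $\mathcal V$, and $\sqrt{\lambda_*}\ge\frac{13}{15}\sqrt{\lambda_0}$.

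Stationarity in $x_i$ gives $\sum_k\eta_{(i,k)}=0$. Hence $H_i=\sum_k(x_k^*-\bar x^*)\eta_{(i,k)}^T$, and $\|H_i\|_{op}\le\frac{17}{15}\sqrt{\Delta_0}\,\mu$.

Thus $\mu/\sqrt{\lambda_*}\le3/13$, and we may take $\gamma/\lambda_*\le51/169$. With $\omega=2$, the left side of (17) is at most $138/169<1$. Lemma 3 and Theorem 2 apply. □

**Remark 5.** Let the noise be Gaussian, with the eigenvalues of $P$ in $[\sigma^2/\kappa,\sigma^2]$. Let the empirical covariance of the true features have eigenvalues in $[\rho_1^2,\rho_2^2]$, where $\rho_1>0$. Each $F_i(X^\circ)$ is then chi-squared with $dn$ degrees of freedom, and exceeds $5dn$ with probability at most $e^{-dn}$ by the Chernoff bound. With $c=\sigma^{-2}$, Theorem 5 shows that the semidefinite program of Remark 2 is exact with probability at least $1-(m+1)e^{-dn}$ whenever

$$\sigma\le\frac{\rho_1^2}{60\,\kappa\rho_2}.$$

This noise level depends on neither $m$ nor $n$.

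## 7 Conclusions and Future Works

For every positive definite covariance, in 2D and 3D, the reduced SLAM objective at regular orientations is a convex function of the relative orientations. The pairwise formula for spherical covariances is a special case. Under the hypotheses of Theorem 3, SLAM is equivalent to a convex problem, and the noise bound of that theorem cannot be improved in the worst case by more than an absolute constant.

Several questions remain. The results here are analytical, and we do not claim that (12) is as tight at high noise as the larger relaxation of Holmes et al. (2024). A numerical comparison would be useful, as would efficient evaluation of (8) when the angular noise is correlated or three-dimensional. We do not know whether the factor $\kappa$ in (22) can be reduced to $\sqrt\kappa$, or to which other graphs a bound at each pose extends.
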